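# Permanent Conflicts in Stationary Sequences of Partitions: A Spectral Theory of Topological Autocorrelation at Infinite Lag

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiscale Clustering Bifiltration (MCbiF) of Schindler and Barahona records the conflicts in a sequence of partitions as homology classes, and has been proposed as a topological form of autocorrelation. For ordinary autocorrelation, Wiener's theorem identifies the non-decaying part with the point spectrum. We determine the corresponding part of the MCbiF: the conflicts that no later partition resolves. Consider a nontrivial, stationary, exchangeable sequence of partitions of an infinite population whose elements all have the same long-run statistics. We show that its MCbiF at infinite lag is a random geometric complex on a homogeneous space of a compact group, and has a deterministic homotopy type. When the elements carry independent copies of an ergodic process with finitely many labels, this space is the dual of the group of eigenvalues. If only finitely many eigenvalues are roots of unity, we prove that all conflicts are resolved exactly when some label occurs at a Bohr-dense set of times. If the only such eigenvalue is 1, passing to ever finer partitions recovers the exterior algebra of the eigenvalue group. Permanent conflicts can lie entirely above degree one: the Fibonacci sequence gives a 3-sphere, and the period-doubling sequence has Betti numbers $2^{k-1}\mathrm{Cat}_k$ in degrees $2k\ge2$.

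## 1 Introduction

Temporal clustering produces a sequence of partitions whose clusters merge, split and exchange members. Schindler and Barahona (2025b) study such a sequence by turning each cluster into a solid simplex and taking the union over a window of times. The holes of the union are conflicts between cluster assignments, and a later partition resolves a conflict by filling the hole. They call the dependence of this homology on the window *topological autocorrelation*, and they use it to detect memory.

The name raises a basic question: *which kind of memory does topological autocorrelation measure?* For the ordinary autocorrelation of a stationary process, the answer at large lag is classical. It tends to zero on average, in absolute value, exactly when the spectral measure has no atoms. Here we prove a topological counterpart.

**Problem definition.** Let $\theta=(\theta(t))_{t\in\mathbb Z}$ be a random sequence of partitions of $\mathbb N=\{1,2,\dots\}$. Its MCbiF consists of the complexes
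$$K^{s,t}=\{\sigma\subset\mathbb N\text{ finite}:\ \sigma\text{ lies in a cluster of }\theta(r)\text{ for some }s\le r\le t\}.$$
The Hilbert function $\mathrm{HF}_k(s,t)$ is the $k$-th Betti number of $K^{s,t}$. Put $K^\infty=\bigcup_{t\ge0}K^{0,t}$. A *permanent $k$-conflict* is a nonzero element of
$$\tilde H_k(K^\infty;\mathbb Z)=\varinjlim_t\tilde H_k(K^{0,t};\mathbb Z).$$

We call $\theta$ *stationary* if its law is invariant under time shifts, and *exchangeable* if its law is invariant under finite permutations of the elements. It is *nontrivial* if two elements share a cluster with positive probability. It is *homogeneous* if every event that is invariant, up to null sets, under time shifts and under finite permutations fixing element 1 has probability 0 or 1. Homogeneity says that all elements experience the same statistics in the long run. Our goal is to determine $K^\infty$ under these assumptions.

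**Remark 1.** On the first $N$ elements, $K^{0,t}$ equals $K^\infty$ for all large $t$, so $K^\infty$ also describes finite populations observed for a long time. In degree 0, a permanent conflict means that $K^\infty$ is disconnected. This differs from the order-theoretic 0-conflict of Schindler and Barahona (2025b).

**Contributions.** Under the four assumptions above, each element has a hidden *phase* in a compact homogeneous space $G/H$. Whether a finite set of elements ever shares a cluster is decided by an open, $G$-invariant condition on their phases. This determines the homotopy type of $K^\infty$ (Theorem 5), and every compact metrisable homogeneous space occurs (Proposition 6).

Our main result concerns elements that follow independent copies of an ergodic process with finitely many labels. Suppose that only finitely many of its eigenvalues are roots of unity. Then a permanent conflict exists if and only if every label is absent from some nonempty Bohr set of times, that is, from a periodic or quasi-periodic schedule (Theorem 8). This holds for the given partitions, however coarse or irregular they are. Theorem 9 gives information on the degree of the conflict, including a sharp bound. Allowing finer partitions recovers the Čech cohomology of the phase space and characterises weak mixing (Theorem 10). The results on the homotopy type for independent elements also apply to the delayed copies of a single time series (Proposition 12).

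## 2 Related Work

**Conflicts in sequences of partitions.** Conflicts of all degrees, and the partitions that resolve them, were introduced by Schindler and Barahona (2025a). Their two-parameter version (2025b) relates degrees 0 and 1 to hierarchy and nestedness in finite sequences. We know of no earlier description of the MCbiF at large lag. Random complexes generated by independent simplices (Farber and Nowik, 2022) have no temporal memory.

**Topology of recurrent signals.** Sliding-window persistence detects circles and tori in periodic and quasi-periodic numerical signals (Perea and Harer, 2015; Gakhar and Perea, 2024). It uses distances between windows, whereas our input has no metric and may contain an arbitrary mixing component. Complexes of arcs on the circle were determined by Adamaszek et al. (2016) and Adamaszek and Adams (2017). Adams, Bush and Frick (2020) connect related complexes to Borsuk–Ulam theorems through convex hulls of trigonometric curves, and we use that idea.

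**Ergodic theory and group actions.** The phase space comes from the structure theory of Furstenberg (1977) and Zimmer (1976). Lovász and Szegedy (2015) obtain compact symmetry groups for graphons in a similar spirit. The principle that an acyclic complex with enough symmetry has an invariant simplex is that of Oliver (1975) and Kahn, Saks and Sturtevant (1984). We combine it with localisation for circle actions (see tom Dieck, 1987). The standard theorems do not apply directly, because our complexes are infinite-dimensional and our groups need not be Lie groups.

## 3 The Phase Complex of a Stationary Sequence

We first put the sequences under study in a concrete form. All dynamical systems are invertible and act on standard probability spaces.

**Definition 2 (Driven and independent sequences).** Let $(\Omega,\mu,T)$ be an ergodic system and $\pi:\Omega\to(Y,\nu)$ a factor, called the *environment*. Let $\xi:\Omega\to\{0,1,2,\dots\}$ be a measurable labelling that is not almost everywhere 0. Draw $y\sim\nu$, and then draw $\omega_1,\omega_2,\dots$ independently from $\mu(\cdot\mid\pi=y)$. In the *driven sequence* $\theta$, distinct elements $i,j$ share a cluster at time $t$ when
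$$\xi(T^t\omega_i)=\xi(T^t\omega_j)\ne0 .$$
We call $\theta$ an *independent sequence* if $Y$ is a point and $\xi$ takes the values $1,\dots,q$, each with positive probability. We write $\xi_t=\xi\circ T^t$.

Independence here refers to the elements. The labels of one element may have arbitrary memory.

**Proposition 3.** *A random sequence of partitions has the law of a driven sequence iff it is stationary, exchangeable, homogeneous and nontrivial.*

The Furstenberg–Zimmer theorem (Appendix B) associates with $\Omega\to Y$ a compact metrisable group $G$, a space $Z=G/H$ and a *phase map* $\zeta:\Omega\to Z$. Let $\operatorname{vol}$ be the invariant probability measure on $Z$, and put $p_a(y,z)=\mu(\xi=a\mid\pi=y,\zeta=z)$.

**Definition 4 (Phase complex).** For $z_1,\dots,z_k\in Z$, let
$$M_k(z_1,\dots,z_k)=\int_Y\int_G\sum_{a\ge1}\prod_{i=1}^kp_a(y,gz_i)\,dg\,d\nu(y).$$
The *phase complex* $\mathcal P$ has vertex set $Z$. Its simplices are the sets $\{z_1,\dots,z_k\}$ with $M_k(z_1,\dots,z_k)>0$.

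**Theorem 5 (Hidden geometry).** *Let $\theta$ be a driven sequence. The phases $z_i=\zeta(\omega_i)$ are independent with law $\operatorname{vol}$, and each $M_k$ is continuous and $G$-invariant. Almost surely:*

*(i) any $k\ge2$ distinct elements $i_1,\dots,i_k$ share a cluster with limiting frequency $M_k(z_{i_1},\dots,z_{i_k})$;*

*(ii) a finite set $\sigma$ belongs to $K^\infty$ iff $\{z_i:i\in\sigma\}\in\mathcal P$;*

*(iii) the map $i\mapsto z_i$ is a homotopy equivalence $K^\infty\to\mathcal P$.*

There is no further restriction on the phase space.

**Proposition 6.** *Let $G$ be a compact metrisable group, $H$ a closed subgroup, and $\mathcal U$ a $G$-invariant open cover of $G/H$. The complex of finite subsets of members of $\mathcal U$ is the phase complex of a driven sequence.*

The proofs are in Appendix A.1. From now on, statements about $K^\infty$ hold almost surely.

### 3.1 Permanent Conflicts and the Point Spectrum

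Let $\theta$ be an independent sequence, and let $\Lambda\subset S^1$ be the countable group of eigenvalues of $f\mapsto f\circ T$ on $L^2(\mu)$. Then $G=Z$ is the compact abelian group dual to $\Lambda$, written additively. Each time step adds a fixed $\gamma\in Z$ to the phase. Let $S_a\subset Z$ be the closed support of the measure $p_a\,d\!\operatorname{vol}$, so that $S_a$ is the set of phases at which label $a$ can occur.

A *Bohr set* is a set of the form $\{t\in\mathbb Z:(\lambda_1^t,\dots,\lambda_m^t)\in V\}$, where the $\lambda_j\in S^1$ are arbitrary and $V\subset(S^1)^m$ is open. A set of times is *Bohr-dense* if it meets every nonempty Bohr set.

**Proposition 7.** *For an independent sequence:*

*(i) $K^\infty$ is homotopy equivalent to*
$$\bar{\mathcal P}=\Big\{F\subset Z\text{ finite}:\ \operatorname{vol}\Big(\bigcap_{z\in F}(S_a-z)\Big)>0\text{ for some }a\Big\};$$

*(ii) almost surely, $\{t:\xi_t=a\}$ is Bohr-dense iff $S_a=Z$.*

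**Theorem 8 (Resolution criterion).** *Let $\theta$ be an independent sequence such that $\Lambda$ contains only finitely many roots of unity. The following are equivalent:*

*(a) $K^\infty$ is contractible;*

*(b) there is no permanent conflict in any degree;*

*(c) $\tilde H_*(K^\infty;\mathbb Q)=0$;*

*(d) for some label $a$, the set $\{t:\xi_t=a\}$ is almost surely Bohr-dense.*

*If $\Lambda$ contains no root of unity other than 1, they are also equivalent to the vanishing of $H_k(K^\infty;\mathbb Q)$ for all odd $k$.*

The substantial implication is (c)⇒(d). It produces a hole from the sole fact that each label has a gap in its phases. The gaps may be arbitrarily small, and the sets $S_a$ may be Cantor sets.

To locate the hole, let $Z_0$ be the identity component of $Z$. If $\Lambda$ contains exactly $d$ roots of unity, the group of components $Z/Z_0$ is cyclic of order $d$. Define the *periodic complex* $\mathcal Q$ on $Z/Z_0$ by declaring a set of components to be a simplex if their union lies in a translate of some $S_a$. The complex $\mathcal Q$ may be empty, in which case $\tilde H_{-1}(\mathcal Q;\mathbb Q)=\mathbb Q$.

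**Theorem 9 (Degree of a permanent conflict).** *Let $\theta$ be an independent sequence.*

*(i) Let $\chi=(\chi_1,\dots,\chi_m):Z\to\mathbb C^m$ consist of characters whose eigenvalues $\chi_j(\gamma)$ are not roots of unity. If $0\notin\operatorname{conv}\chi(S_a)$ for every $a$, then $H_j(K^\infty;\mathbb Q)\ne0$ for some odd $j\le2m-1$.*

*(ii) Suppose that $Z/Z_0$ is finite and that $\tilde H_k(\mathcal Q;\mathbb Q)\neq0$, where $k\ge-1$. Then $\tilde H_j(K^\infty;\mathbb Q)\ne0$ for some $j\ge k$ with $j\equiv k\pmod 2$.*

See Appendix A.2 for the proofs. Example 13 shows that the bound in (i) is sharp for every $m$.

### 3.2 Recovering the Spectrum from Finer Partitions

If a labelling $\xi'$ refines $\xi$, then $\mathcal P(\xi')\subset\mathcal P(\xi)$. The cohomology groups of the complexes $K^\infty\simeq\mathcal P(\xi)$ therefore form a direct system.

**Theorem 10.** *(i) Fix $\Omega\to Y$. Taking the limit over all labellings with finitely many values, none of them 0, gives the Čech cohomology of the phase space:*
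$$\varinjlim_\xi H^*(\mathcal P(\xi);\mathbb Z)\cong\check H^*(Z;\mathbb Z).$$

*(ii) Let $Y$ be a point. If $\Lambda$ contains no root of unity other than 1, this limit is the exterior algebra of the abelian group $\Lambda$. In general, $T$ is weakly mixing iff no such labelling has a permanent conflict.*

*(iii) Let $Y$ be a point and $\Omega$ a minimal subshift on a finite alphabet, with an ergodic measure. The limit over the block labellings $(\omega_{-n},\dots,\omega_n)$ is the Čech cohomology of the dual of the group of continuous eigenvalues.*

The proof is in Appendix A.3.

## 4 Mathematical Links to Other Methods

**Pairwise measures.** A motivation for the MCbiF is that pairwise statistics can miss conflicts in a finite window. Permanent conflicts, in contrast, always leave a pairwise trace.

**Proposition 11.** *In each of the following cases, $K^\infty$ is the full simplex on $\mathbb N$:*

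*(i) $\theta$ is driven, and the frequency with which elements 1 and 2 share a cluster is almost surely constant;*

*(ii) $\theta$ is independent, and $\frac1n\sum_{t=1}^n|\operatorname{Cov}(\mathbf 1_{\xi_0=a},\mathbf 1_{\xi_t=a})|\to0$ for some label $a$.*

**A single time series.** Given one trajectory of an ergodic process $(\xi_t)$ with finitely many labels, define its *delay sequence* by placing $i,j\in\mathbb N$ together at time $t$ when $\xi_{i+t}=\xi_{j+t}$. Define also the *word complex* $L^{s,t}$. Its simplices are the sets of pairs $(r_j,a_j)$, with $s\le r_j\le t$, for which $\mu(\xi_{r_j}=a_j\text{ for all }j)>0$.

**Proposition 12.** *Almost surely, the MCbiFs of the independent sequence and of the delay sequence are both homotopy equivalent to $(L^{s,t})$, compatibly with inclusions up to homotopy. This includes $t=\infty$.*

See Appendix A.4 for both proofs.

## 5 Examples

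The calculations for this section are in Appendix A.5.

**Example 13 (Sturmian sequences).** Rotate the circle $\mathbb R/\mathbb Z$ by an irrational $\alpha\in(0,1/2)$, and label the arcs $[0,\alpha)$ and $[\alpha,1)$. Then
$$K^\infty\simeq S^{2\lfloor1/\alpha\rfloor-1},$$
and $K^{s,t}$ has this homotopy type whenever $t-s$ is large. For the Fibonacci sequence, $\alpha=(3-\sqrt5)/2$ and the sphere is $S^3$. At large lag its Hilbert functions $\mathrm{HF}_0$ and $\mathrm{HF}_1$ are those of a point, while $\mathrm{HF}_3=1$.

**Example 14 (Period doubling).** Let $T$ add 1 on the 2-adic integers, and label a point by the parity of its 2-adic valuation. Then $K^\infty$ is connected. Over every field, its odd Betti numbers vanish and
$$\beta_{2k}=2^{k-1}\mathrm{Cat}_k=\frac{2^{k-1}}{k+1}\binom{2k}{k}\qquad(k\ge1).$$
Thus two labels can produce permanent conflicts in infinitely many degrees.

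**Example 15 (Hidden Markov labels).** Let the $q$ labels be a function of a stationary irreducible finite Markov chain of period $d$. Choose $r\ge1$ so that, for all $r'\ge r$, every $r'$-step transition compatible with the cyclic classes has positive probability. Put $R=dq(r+d)$. If $t-s\ge R$ and $t'-t\ge R$, the image of $H_k(K^{s,t})\to H_k(K^{s,t'})$ is isomorphic to $H_k(K^\infty)$. Here a fixed finite lag separates permanent conflicts from transient ones.

**Example 16 (A common environment).** Apply Proposition 6 to small caps on $S^2$. This gives a driven sequence with $K^\infty\simeq S^2$. By Theorem 8, no independent sequence with torsion-free $\Lambda$ has this homotopy type.

Next, apply it to a contractible vertex-transitive finite complex that is not a simplex (Lutz, 2002). All conflicts are then resolved, although every cluster misses part of the phase space. So a gap in every cluster need not force a conflict when the environment is nontrivial.

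## 6 Conclusion

For nontrivial homogeneous stationary exchangeable sequences, the MCbiF at infinite lag is determined by hidden phases in a compact homogeneous space. For independent elements with finitely many labels, these phases are the point spectrum. When that spectrum contains finitely many roots of unity, permanent conflicts exist exactly when every label is excluded from some Bohr set of times.

**Limitations and future work.** We do not know whether (b) implies (d) in Theorem 8 when $\Lambda$ contains infinitely many roots of unity. Outside Example 15, we give no bound on the lifetime of transient conflicts. The results also show that permanent conflicts are fragile: independent uniform label noise of any positive strength makes every $S_a$ equal to $Z$. This suggests filtering by the frequencies $M_k$, rather than by their positivity, in applications.

## Reproducibility Statement

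No result depends on numerical computation. Appendix A contains the proofs, and Appendix B states the main cited theorems.

## References

- M. Adamaszek and H. Adams. The Vietoris–Rips complexes of a circle. *Pacific J. Math.* 290, 2017.
- M. Adamaszek, H. Adams, F. Frick, C. Peterson and C. Previte-Johnson. Nerve complexes of circular arcs. *Discrete Comput. Geom.* 56, 2016.
- H. Adams, J. Bush and F. Frick. Metric thickenings, Borsuk–Ulam theorems, and orbitopes. *Mathematika* 66, 2020.
- D. Aldous. Exchangeability and related topics. *Lecture Notes in Math.* 1117, 1985.
- I. Assani. *Wiener Wintner Ergodic Theorems*. World Scientific, 2003.
- T. tom Dieck. *Transformation Groups*. De Gruyter, 1987.
- C. H. Dowker. Homology groups of relations. *Ann. of Math.* 56, 1952.
- M. Farber and T. Nowik. The homology of random simplicial complexes in the multi-parameter upper model. arXiv:2209.05418, 2022.
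- H. Furstenberg. Ergodic behavior of diagonal measures and a theorem of Szemerédi on arithmetic progressions. *J. Analyse Math.* 31, 1977.
- H. Gakhar and J. Perea. Sliding window persistence of quasiperiodic functions. *J. Appl. Comput. Topol.* 8, 2024.
- A. Gilbert and C. Smyth. Zero-mean cosine polynomials which are non-negative for as long as possible. *J. London Math. Soc.* 62, 2000.
- E. Glasner. *Ergodic Theory via Joinings*. AMS, 2003.
- J. Kahn, M. Saks and D. Sturtevant. A topological approach to evasiveness. *Combinatorica* 4, 1984.
- L. Lovász and B. Szegedy. The automorphism group of a graphon. *J. Algebra* 421, 2015.
- F. Lutz. Examples of $\mathbb Z$-acyclic and contractible vertex-homogeneous simplicial complexes. *Discrete Comput. Geom.* 27, 2002.
- R. Oliver. Fixed-point sets of group actions on finite acyclic complexes. *Comment. Math. Helv.* 50, 1975.
- J. Perea and J. Harer. Sliding windows and persistence. *Found. Comput. Math.* 15, 2015.
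- J. Schindler and M. Barahona. Analysing multiscale clusterings with persistent homology. arXiv:2305.04281, 2025a.
- J. Schindler and M. Barahona. MCbiF: Measuring topological autocorrelation in multiscale clusterings via 2-parameter persistent homology. arXiv:2510.14710, 2025b.
- Ž. Virk. Rips complexes as nerves and a functorial Dowker-nerve diagram. *Mediterr. J. Math.* 18, 2021.
- R. Zimmer. Extensions of ergodic group actions. *Illinois J. Math.* 20, 1976.

# Appendices

## A Proofs of Theoretical Results and Additional Details

### A.1 Proofs and Details for Section 3

*Proof of Proposition 3.* A driven sequence is clearly stationary, exchangeable and nontrivial. Given $\omega_1$, the other $\omega_i$ are independent and identically distributed. By the Hewitt–Savage law, an event invariant under permutations fixing 1 depends only on $\omega_1$. Ergodicity now gives homogeneity.

For the converse we use the marking device of Aldous (1985). Give every cluster of every $\theta(t)$ an independent uniform mark in $[0,1]$. Let $u_i\in[0,1]^{\mathbb Z}$ list the marks received by element $i$. By de Finetti's theorem, the $u_i$ are conditionally independent with law $y$, their limiting empirical measure. Let $\nu$ be the law of $y$ and $\mu$ the law of $(y,u_1)$. Both are invariant under the time shift $T$.

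Enumerate the atoms of the time-0 marginal of $y$ by decreasing mass, breaking ties by position. Let $\xi(y,u)$ be the index of the atom $u(0)$, or 0 if $u(0)$ is not an atom. Conditionally independent marks coincide only at atoms, so this construction reproduces $\theta$.

It remains to prove ergodicity. Let $f(y,u_1)$ be bounded and $T$-invariant. Approximate it in $L^2$ by a function $f_n$ of the marked partitions at times $-n,\dots,n$. The shift of $f_n$ by $2n+1$ approximates $f$ equally well, and is conditionally independent of $f_n$ given $\theta$. Letting $n\to\infty$ gives $\mathbb E f^2=\mathbb E[\mathbb E(f\mid\theta)^2]$. Thus $f$ is a function of $\theta$. It is invariant under shifts and under permutations fixing 1, so it is constant by homogeneity. ∎

Call a complex $\mathcal A$ with vertex set $Z$ *open* if, for each $k$, the set $O_k(\mathcal A)\subset Z^k$ of tuples spanning a simplex is open. Repetitions are allowed in these tuples.

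**Lemma 17.** *Let $\mathcal A\subset\mathcal B$ be open complexes with $O_k(\mathcal A)$ dense in $O_k(\mathcal B)$ for all $k$. Let $D\subset Z$ be dense, and let $\mathcal A[D]$ be the induced subcomplex. Then the inclusion $\mathcal A[D]\to\mathcal B$ is a homotopy equivalence.*

*Proof.* Let $C\subset\mathcal B$ be a finite subcomplex. We move each vertex $v$ of $C$ to a point $v'$, and write $\sigma'$ for the image of $\sigma$. By openness, the vertices have open neighbourhoods such that every choice of the $v'$ within them satisfies
$$\sigma\cup\sigma'\in\mathcal B\quad(\sigma\in C),\qquad\sigma\cup\sigma'\in\mathcal A\quad(\sigma\in C\cap\mathcal A).$$
For each $\sigma\in C$, the choices with $\sigma'\in\mathcal A$ form an open dense set. So one choice works for all $\sigma$ and has all $v'$ in $D$. The straight-line homotopy moves $C$ into $\mathcal A[D]$ and keeps $C\cap\mathcal A[D]$ inside $\mathcal A[D]$. Every compact set lies in a finite subcomplex, so the inclusion is a weak equivalence. Whitehead's theorem finishes the proof. ∎

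We also use the following fact.

$(*)$ Suppose that a surjection between vertex sets has the property that a finite set is a simplex iff its image is. Then it is a homotopy equivalence.

Indeed, any section is a homotopy inverse, by contiguity.

*Proof of Theorem 5.* The law of the phases follows from (FZ1) in Appendix B. The invariance of $M_k$ follows from that of Haar measure. For $z\in Z$, put $f_z(y,g,a)=p_a(y,gz)$, an element of $L^1(Y\times G\times\mathbb N)$ with values in $[0,1]$. Translation is continuous in $L^1$, so $z\mapsto f_z$ is continuous. Hence $M_k=\int\prod_if_{z_i}$ is continuous. Its positivity is unaffected by repeating a point, and $M_1=\mu(\xi\ne0)>0$. Thus $\mathcal P$ is an open complex.

(i) Let $I$ be the indicator that elements $1,\dots,k$ share a cluster at time 0. By Birkhoff's theorem and (FZ3), the time average of $I$ equals that of
$$\mathbb E(I\mid y,z_1,\dots,z_k)=\sum_{a\ge1}\prod_ip_a(y,z_i)$$
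in the system $Y\times Z^k$. This system is a factor of $(Y\times_\rho G)\times Z^k$, with trivial dynamics on $Z^k$, under the map
$$(y,g,z_1,\dots,z_k)\mapsto(y,gz_1,\dots,gz_k).$$
By (FZ2), the time average upstairs is $M_k(z_1,\dots,z_k)$. Since $M_k$ is $G$-invariant, the same formula holds downstairs.

(ii) If $M_k>0$, the elements meet by (i). The event $\{M_k=0\}$ is shift-invariant, so
$$\mathbb E[I\,\mathbf 1_{M_k=0}]=\mathbb E[M_k\mathbf 1_{M_k=0}]=0.$$
By stationarity, the elements almost surely never meet on this event.

(iii) The set $D=\{z_i:i\in\mathbb N\}$ is almost surely dense. Apply $(*)$ to $K^\infty\to\mathcal P[D]$, and Lemma 17 to $\mathcal P[D]\subset\mathcal P$. ∎

*Proof of Proposition 6.* Each $Z^k$ is second countable. So there are nonempty $U_1,U_2,\ldots\in\mathcal U$ such that every finite subset of a member of $\mathcal U$ lies in some $U_n$. Let $Y$ be the shift on independent pairs $(h_t,n_t)$, where $h_t$ is Haar-distributed and $n_t$ is independent of it and takes every value with positive probability. Put
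$$\rho(y)=h_0,\qquad\Omega=Y\times_\rho Z,\qquad\xi(y,z)=\mathbf 1_{z\in U_{n_0}}.$$
The system $Y\times_\rho G$ is a Bernoulli shift in the coordinates $(g_t,n_t)$, where $g_{t+1}=h_tg_t$. Thus (FZ1)–(FZ3) hold with $\zeta(y,z)=z$. A finite set $F$ is a simplex iff, for some $n$, the open set $\{g:gF\subset U_n\}$ is nonempty. This is the required complex. ∎

### A.2 Proofs and Details for Section 3.1

*Proof of Proposition 7.* (i) Both $\mathcal P$ and $\bar{\mathcal P}$ are open, by continuity of translation in $L^1$. Since $p_a=0$ almost everywhere outside $S_a$, we have $\mathcal P\subset\bar{\mathcal P}$.

A tuple in $O_k(\bar{\mathcal P})$ is a translate of a tuple $(z_1,\dots,z_k)\in S_a^k$. For any symmetric open neighbourhood $V$ of 0,
$$\int_{\prod_i(z_i+V+V)}M_k\ \ge\ \int_{V}\prod_i\Big(\int_{z_i+V}p_a\Big)\,dg\ >\ 0 .$$
So the tuple is a limit of tuples in $O_k(\mathcal P)$. Apply Lemma 17 and Theorem 5.

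(ii) Let $b\mathbb Z$ be the Bohr compactification, and let $\kappa:b\mathbb Z\to Z$ be the surjection extending $t\mapsto t\gamma$. Write $z=\zeta(\omega)$. Almost surely, the measures $\frac1n\sum_{t=1}^n\mathbf 1_{\xi_t=a}\delta_t$ converge to $p_a(z+\kappa(b))\,db$. To see this, test against the characters $t\mapsto\lambda^t$. Use Birkhoff's theorem for the countably many $\lambda\in\Lambda$, and the Wiener–Wintner theorem for all other $\lambda$.

The limit measure has support $\kappa^{-1}(S_a-z)$. Almost surely, every time with $\xi_t=a$ also lies in this closed set. It is therefore the closure of $\{t:\xi_t=a\}$, and it equals $b\mathbb Z$ iff $S_a=Z$. ∎

The action of $Z$ on $\bar{\mathcal P}$ need not be continuous in the simplicial topology. We replace the complex by an open subset of a Banach space, on which it is.

Fix $n\ge2$. The group $Z$ acts continuously and isometrically on the real space $L^1(Z\times\{1,\dots,q\})$ by $(hf)(g,a)=f(g+h,a)$. Put
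$$\hat z=\{(g,a):g+z\in S_a\},\qquad w(f,z)=\int_{\hat z}f-\Big(1-\frac1n\Big)\|f\|_1 .$$
Then $w(hf,z+h)=w(f,z)$, and so $w$ is jointly continuous. Define
$$N(f)=\{z:w(f,z)>0\},\qquad U=\{f:N(f)\ne\emptyset\}.$$
The set $N(f)$ is open, and $U$ is open, invariant and nonempty.

**Lemma 18.** *Any set of at most $n$ points of $N(f)$ is a simplex of $\bar{\mathcal P}$. The spaces $U$ and $\bar{\mathcal P}$ have the same homology in degrees at most $n-2$.*

*Proof.* A finite set $F$ is a simplex iff $\bigcap_{z\in F}\hat z$ has positive measure. If $z\in N(f)$, the mass of $|f|$ outside $\hat z$ is less than $\|f\|_1/n$. A union bound proves the first claim.

The sets $C_z=\{f:w(f,z)>0\}$ are open and convex, and they cover $U$. If $F$ is a simplex, the indicator of $\bigcap_{z\in F}\hat z$ lies in $C_z$ for every $z\in F$. So the nerve of this cover has the same simplices with at most $n$ vertices as $\bar{\mathcal P}$. The nerve theorem gives the second claim. ∎

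The next lemma is the localisation statement that we need. For the rest of this subsection, coefficients are rational.

**Lemma 19.** *Let a compact connected abelian group $\Gamma$ act continuously by linear isometries on a Banach space, and let $U$ be a nonempty invariant open set. Let $\Phi:U\to\mathbb C^m$ be continuous, with $\Phi_j(hf)=\chi_j(h)\Phi_j(f)$ for nontrivial characters $\chi_j$ of $\Gamma$. Let $V\subset U$ be an invariant open set containing $\Phi^{-1}(0)$. Assume one of the following:*

*(a) $k=-1$ and $V=\emptyset$.*

*(b) $k\ge0$. There are a compact finite-dimensional polyhedron $D\subset V$ of fixed points, a continuous invariant map $\eta$ from $V$ to some space, and a class $c\in\tilde H_k(D)$ with $\eta_*c\ne0$.*

*Then $\tilde H_{k+2j}(U)\ne0$ for some $0\le j\le m$.*

*Proof.* Suppose that all these groups vanish.

*Step 1: reduction to finite dimensions.* Call a compact invariant subset of $U$ *small* if it lies in a finite-dimensional invariant subspace. We claim that if $i\geq 0$ and $\tilde H_i(U)=0$, then every small $A$ lies in a small $A'$ for which $\tilde H_i(A)\to\tilde H_i(A')$ is zero.

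Enclose $A$ in a compact polyhedron $B\subset U$ within the same subspace. Finitely many simplicial cycles span $\tilde H_i(B)$. Since $U$ is open, each bounds a finite chain of affine simplices in $U$. By the Peter–Weyl theorem, the vectors whose orbits span finite-dimensional spaces form a dense subspace. Move those vertices of the chains that are outside this subspace slightly into it. The boundaries are unchanged and the simplices remain in $U$. The orbit of the union of $B$ and these simplices is the required $A'$.

In case (a), put $D=\emptyset$, take any nonempty small $A_0$, and let $c_0\in H_0(A_0,D)$ be the class of a point. In case (b), take a small $A_0\supset D$ in which $c$ vanishes, and choose $c_0\in H_{k+1}(A_0,D)$ with $\partial c_0=c$. In both cases, choose small sets $A_0\subset\dots\subset A_m$ such that
$$H_{k+2j+2}(A_j)\to H_{k+2j+2}(A_{j+1})\quad\text{is zero for }0\le j<m. \tag{1}$$

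*Step 2: choice of a circle.* The group $\Gamma$ acts on the span of $A_m$ and on $\mathbb C^m$ through a torus. Choose a homomorphism from $S^1$ to this torus on which every $\chi_j$ is nontrivial. Write $H^{S^1}_*$ for the homology of the Borel construction, and $u$ for the Euler class of the associated circle bundle. Regard $c_0$ as an equivariant class.

*Step 3: division by $u$.* The Gysin sequence
$$H^{S^1}_{i+2}(A_j,D)\xrightarrow{\ u\cap\ }H^{S^1}_i(A_j,D)\xrightarrow{\ \tau\ }H_{i+1}(A_j,D)$$
is exact and natural. The map $\tau$ commutes with boundary maps up to sign. It vanishes for $D$ itself, where the action is trivial.

Suppose that $c_j\in H^{S^1}_{k+1+2j}(A_j,D)$ has been constructed, with $j<m$. Then $\partial\tau c_j=0$, so $\tau c_j$ comes from $H_{k+2j+2}(A_j)$. By (1), it vanishes in $(A_{j+1},D)$. Hence the image of $c_j$ there equals $u\cap c_{j+1}$ for some $c_{j+1}$. After $m$ steps we have, with $A=A_m$,
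$$c_0=u^m\cap c_m\quad\text{in }H^{S^1}_{k+1}(A,D). \tag{2}$$

*Step 4: contradiction.* Put $A^\times=A\cap\{\Phi\ne0\}$. Over the Borel construction of $A^\times$, the map $\Phi$ gives a nowhere-zero section of a vector bundle whose Euler class is a nonzero multiple of $u^m$. Thus $u^m=0$ there. The open sets $A^\times$ and $A\cap V$ cover $A$. By excision, $u^m$ annihilates $H^{S^1}_*(A,A\cap V)$. By (2), the image of $c_0$ in this group is zero.

In case (a), this says that a point has zero homology class, which is false. In case (b), taking the boundary shows that $c$ vanishes in $H^{S^1}_k(A\cap V)$. But the invariant map $\eta$ extends to the Borel construction and sends this class to $\eta_*c\ne0$. ∎

*Proof of Theorem 9.* We apply Lemma 19 with $\Gamma=Z_0$ and the set $U$ of Lemma 18. A character of $Z$ is nontrivial on $Z_0$ exactly when its eigenvalue is not a root of unity. Write $w_+=\max(w,0)$.

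(i) Take $n=2m+1$ and
$$\Phi(f)=\int_Zw_+(f,z)\chi(z)\,dz .$$
This map is continuous and equivariant. If $\Phi(f)=0$ for some $f\in U$, then $0\in\operatorname{conv}\chi(N(f))$. By Carathéodory's theorem, $0\in\operatorname{conv}\chi(F)$ for some $F\subset N(f)$ with at most $2m+1$ points. Lemma 18 gives $F+g\subset S_a$ for some $g$ and $a$. Translation by $g$ acts linearly on the values of $\chi$, so $0\in\operatorname{conv}\chi(S_a)$, contrary to the hypothesis.

Thus $\Phi$ has no zero. Lemma 19(a) gives nonzero homology of $U$ in an odd degree between 1 and $2m-1$. Lemma 18 and Proposition 7 transfer it to $K^\infty$.

(ii) If $Z$ is finite, then $\mathcal Q=\bar{\mathcal P}$ and there is nothing to prove. Assume $Z_0\neq0$, and let $d=|Z/Z_0|$.

Suppose that a component $E$ of $Z$ is not contained in $S_a$. Then some continuous function on $E$ has mean zero and is positive on $S_a\cap E$. Approximate it by a real trigonometric polynomial with mean zero. Doing this for all such pairs $(E,a)$ gives characters $\chi=(\chi_1,\dots,\chi_r)$ of $Z$, all nontrivial on $Z_0$, such that
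$$0\in\operatorname{conv}\chi(S_a\cap E)\ \Longrightarrow\ E\subset S_a. \tag{3}$$
Put $m=dr$ and take $n\ge\max\{d(2r+1),\,k+2m+2\}$. For $f\in U$ and each component $E$, define
$$\Phi_E(f)=\int_Ew_+(f,z)\chi(z)\,dz,\qquad\psi_E(f)=\frac{\int_Ew_+(f,z)\,dz}{\int_Zw_+(f,z)\,dz}.$$
Then $\Phi:U\to\mathbb C^m$ is $Z_0$-equivariant, and $\psi$ is a $Z_0$-invariant map to the simplex $\Delta$ with vertex set $Z/Z_0$. We claim that
$$\Phi(f)=0\ \Longrightarrow\ \psi(f)\in|\mathcal Q|. \tag{4}$$
For each $E$ with $\psi_E(f)>0$, Carathéodory's theorem gives $F_E\subset N(f)\cap E$, with at most $2r+1$ points, such that $0\in\operatorname{conv}\chi(F_E)$. By Lemma 18, one pair $(g,a)$ satisfies $F_E+g\subset S_a$ for all these $E$. By (3), each $E+g$ is contained in $S_a$. This proves (4).

If $k=-1$, then $\mathcal Q$ is empty. So $\Phi$ has no zero, and Lemma 19(a) applies.

Let $k\ge0$. Choose an open neighbourhood $O$ of $|\mathcal Q|$ in $\Delta$ and a retraction $\varrho:O\to|\mathcal Q|$. Put $V=\psi^{-1}(O)$ and $\eta=\varrho\circ\psi$. By (4), $V$ contains $\Phi^{-1}(0)$.

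For a nonempty simplex $J\in\mathcal Q$, let $f_J$ be the indicator of
$$\{(g,a):E+g\subset S_a\text{ for all }E\in J\}.$$
This function is nonzero and $Z_0$-fixed, and $N(f_J)$ contains every $E\in J$. Extend $J\mapsto f_J$ affinely over the barycentric subdivision of $\mathcal Q$ to obtain a map $\iota$.

Let $x$ lie in the simplex given by a chain $J_0\subset\dots\subset J_l$. By convexity of the sets $C_z$, the set $N(\iota x)$ contains every $E\in J_0$. In particular, $\iota x\in U$. As $\iota x$ is fixed, $\Phi(\iota x)=0$. By (4), $\psi(\iota x)$ therefore lies in a simplex of $\mathcal Q$ containing $J_0$. So does $x$. The closed stars of the simplices $J_0$ thus form a contractible carrier for both $\eta\circ\iota$ and the identity, and these two maps are homotopic.

Now Lemma 19(b) applies with $D=\iota(|\mathcal Q|)$ and $c$ the image of a nonzero class in $\tilde H_k(\mathcal Q)$. For all $k\ge-1$, we obtain nonzero homology of $U$ in a degree $k+2j\le n-2$. Lemma 18 and Proposition 7 finish the proof. ∎

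*Proof of Theorem 8.* The implications (a)⇒(b)⇒(c) are immediate. If (d) holds, then some $S_a$ equals $Z$ by Proposition 7. So $\bar{\mathcal P}$ is a full simplex, which gives (a).

Assume (c). By Theorem 9(ii), the finite complex $\mathcal Q$ is nonempty and rationally acyclic. A generator of the cyclic group $Z/Z_0$ acts simplicially on $\mathcal Q$, and by the Lefschetz theorem it has a fixed point. The smallest simplex containing this point is invariant, so it contains every component of $Z$. Thus $S_a=Z$ for some $a$, and Proposition 7 gives (d).

Finally, suppose that $\Lambda$ is torsion-free, so that $Z$ is connected. If (d) fails, then $\mathcal Q$ is empty. Theorem 9(ii) with $k=-1$ gives rational homology in an odd degree. ∎

### A.3 Proofs and Details for Section 3.2

*Proof of Theorem 10.* (i) Choose a $G$-invariant metric on $Z$, and let $R_\varepsilon$ be the complex of finite sets of diameter less than $\varepsilon$. By Dowker (1952), $\varinjlim_{\varepsilon\to0}H^*(R_\varepsilon)=\check H^*(Z)$.

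Labelling $\omega$ by the cell containing $\zeta(\omega)$ in a sufficiently fine finite Borel partition of $Z$ gives $\mathcal P(\xi)\subset R_\varepsilon$. Conversely, fix $\xi$ and $k$. The open set $O_{k+2}(\mathcal P(\xi))$ contains the compact diagonal. So $\mathcal P(\xi)$ contains the $(k+1)$-skeleton of some $R_\delta$. The two systems of $(k+1)$-skeleta are therefore mutually cofinal, and their limits of $H^k$ agree.

(ii) If $\Lambda$ is torsion-free, then $Z$ is the inverse limit of the tori dual to its finitely generated subgroups. Continuity of Čech cohomology gives the exterior algebra of $\Lambda$.

Weak mixing means that $\Lambda$ is trivial, and then $Z$ and $\mathcal P$ are points. Conversely, suppose that every $\mathcal P(\xi)$ is acyclic. By (i), $Z$ has the Čech cohomology of a point. Hence $Z$ is connected, and $\Lambda\cong\check H^1(Z)$ is trivial.

(iii) Let $J\subset\Omega\times Z$ be the support of the law of $(\omega,\zeta(\omega))$. By ergodicity, $J$ is an orbit closure. The $Z$-translates of any minimal subset of $\Omega\times Z$ cover $\Omega\times Z$, because $\Omega$ is minimal. Hence $J$ is minimal.

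Let $Z'$ be the stabiliser of $J$ in $Z$. Two translates of $J$ are equal or disjoint, so the fibres of $J$ over $\Omega$ are cosets of $Z'$. They define a map $\kappa:\Omega\to Z/Z'$, which is continuous because $J$ is closed. Characters of $Z/Z'$ give continuous eigenfunctions. Conversely, a nonzero continuous eigenfunction agrees on $J$ with a multiple of a character of $Z$, and that character must be trivial on $Z'$. Thus $Z/Z'$ is dual to the group of continuous eigenvalues.

A cylinder $[v]$ is closed and open, so $S_v$ is the preimage of $\kappa([v])$. By Proposition 7 and $(*)$, we may replace each phase complex, compatibly with refinement, by the open complex on $Z/Z'$ defined by the sets $\kappa([v])$. Their diameters tend to zero as the blocks grow. The cofinality argument of (i) applies. ∎

### A.4 Proofs and Details for Section 4

*Proof of Proposition 11.* (i) The continuous function $M_2$ is constant. With $f_z$ as in the proof of Theorem 5,
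$$\|f_z-f_{z'}\|_2^2=M_2(z,z)+M_2(z',z')-2M_2(z,z')=0.$$
Hence $M_k(z_1,\dots,z_k)=M_k(z_1,\dots,z_1)>0$ for all tuples.

(ii) By Wiener's theorem, $\mathbf 1_{\xi=a}-\mu(\xi=a)$ is orthogonal to every eigenfunction. So $p_a$ is a positive constant, and every $M_k$ is positive.

In both cases, Theorem 5(ii) gives the claim. ∎

*Proof of Proposition 12.* In either model, almost surely a finite set of label conditions is satisfied by some element iff it has positive probability. This follows from the law of large numbers in the first model and from the ergodic theorem in the second. Thus $L^{s,t}$ is the nerve of the clusters in the window. Apply the functorial Dowker theorem. ∎

### A.5 Proofs and Details for Section 5

*Example 13.* The shorter arc fits inside the longer one. So $\bar{\mathcal P}$ is the Čech complex of the circle for open balls of radius $(1-\alpha)/2$. Put $m=\lfloor1/\alpha\rfloor$. The first result on arcs in Appendix B gives $S^{2m-1}$.

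For large $t-s$, the complex $L^{s,t}$ carries the permanent class of odd degree $2m-1$. It is a nerve of finitely many arcs, so the second result on arcs forces it to be homotopy equivalent to $S^{2m-1}$.

For sharpness of Theorem 9(i), note that $1-\alpha<m/(m+1)$. Take the polynomial of Gilbert and Smyth from Appendix B and convolve it with a narrow bump function. The result has mean zero and degree at most $m$, and is positive on a closed arc of length $1-\alpha$. Hence the hypothesis of Theorem 9(i) holds for the characters $e^{2\pi ijz}$, $1\le j\le m$. The only permanent conflicts have degree $2m-1$. For $m=1$, rotate by the same $\alpha$ and use three equal arcs, which gives $S^1$.

*Example 14.* Let $B$ and $B'$ be the open sets of nonzero 2-adic integers of even and odd valuation. Let $\mathcal C$ and $\mathcal C'$ be the complexes of finite subsets of their respective translates. Since $B'+1\subset B$, we have $\mathcal P=\mathcal C$. Since $B'=2B$, we have $\mathcal C'\cong\mathcal C\sqcup\mathcal C$.

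The set $B$ consists of all odd points together with $2B'$. So a finite set belongs to $\mathcal C$ iff its even part or its odd part, after rescaling, belongs to $\mathcal C'$. With $\Delta$ a full simplex, this gives
$$\mathcal C=(\mathcal C'*\Delta)\cup(\Delta*\mathcal C')\simeq\Sigma(\mathcal C'*\mathcal C').$$
The reduced Poincaré series $P(x)$ of $\mathcal C$ therefore satisfies $P=x^2(1+2P)^2$. This recursion determines each Betti number from lower ones and shows that it is finite. The series $1+2P$ is the Catalan generating function evaluated at $2x^2$, which gives the formula.

*Example 15.* Here $Z=\mathbb Z/d$, and $S_a$ is the set of cyclic classes containing a state with label $a$. Let $L_*$ be the nerve of the sets $S_a-j$, indexed by $(j,a)$. Dowker's theorem gives $L_*\simeq\bar{\mathcal P}$. Reducing times modulo $d$ defines a simplicial map $\kappa$ from every word complex to $L_*$.

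Choose times $u_{j,a}\equiv j\pmod d$ in $[t+r,t+R]$ that are at least $r$ apart. By the choice of $r$, the assignment $\lambda_t(j,a)=(u_{j,a},a)$ is simplicial, and $\sigma\cup\lambda_t\kappa(\sigma)\in L^{s,t'}$ for every $\sigma\in L^{s,t}$. So the inclusion $L^{s,t}\to L^{s,t'}$ is homotopic to $\lambda_t\kappa$.

Since $\kappa\lambda_t$ is the identity, $\lambda_t$ is injective on homology. Since $t-s\ge R$, the map $\lambda_s$ is a section of $\kappa:L^{s,t}\to L_*$, and so $\kappa$ is surjective on homology. The image of the inclusion is therefore isomorphic to $H_*(L_*)$.

## B Background

**Furstenberg–Zimmer theorem** (Furstenberg, 1977; Zimmer, 1976; see Glasner, 2003, Chapters 3 and 9). Let $\pi:\Omega\to Y$ be an extension of ergodic systems. There are a compact metrisable group $G$, a closed subgroup $H$, and measurable maps $\rho:Y\to G$ and $\zeta:\Omega\to Z=G/H$ with the following properties.

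- (FZ1) The pair $(\pi,\zeta)$ has law $\nu\otimes\operatorname{vol}$, and $\zeta(T\omega)=\rho(\pi\omega)\zeta(\omega)$.
- (FZ2) The skew product $Y\times_\rho G$, given by $(y,g)\mapsto(Ty,\rho(y)g)$, is ergodic.
- (FZ3) For every $k$, each invariant function on the $k$-fold relatively independent self-joining of $\Omega$ over $Y$ is almost everywhere a function of $(y,\zeta(\omega_1),\dots,\zeta(\omega_k))$.

If $Y$ is a point, one can take $G=Z$ to be the dual of $\Lambda$ and $\rho$ to be constant. The eigenfunctions are then the multiples of the functions $\chi\circ\zeta$, where $\chi$ is a character of $Z$.

**Wiener–Wintner theorem** (see Assani, 2003). Let $T$ be ergodic and $f$ bounded. For almost every $\omega$, simultaneously for all $\lambda\in S^1\setminus\Lambda$,
$$\frac1n\sum_{t=1}^n\lambda^tf(T^t\omega)\to0 .$$

**Nerve and Dowker theorems.** An open subset of a Banach space is homotopy equivalent to the nerve of any cover of it by open convex sets. For a family of subsets of a set, the nerve is homotopy equivalent to the complex of finite subsets of its members (Dowker, 1952). This equivalence commutes up to homotopy with enlarging the family (Virk, 2021).

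**Arcs on the circle.** On the circle of length 1, the Čech complex for open balls of radius $r$ is homotopy equivalent to $S^{2l+1}$ when $\frac l{2(l+1)}<r\le\frac{l+1}{2(l+2)}$ (Adamaszek and Adams, 2017). Each connected nerve of finitely many arcs is homotopy equivalent to a point, an odd sphere, or a wedge of spheres of one even dimension (Adamaszek et al., 2016). For each $m\geq1$, some nonzero real trigonometric polynomial of degree at most $m$ has mean zero and is nonnegative on an arc of length $m/(m+1)$ (Gilbert and Smyth, 2000).
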